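# A SHORT PROOF OF A CORRECTED MAXIMUM PRINCIPLE FOR IMPULSE CONTROLS OF DISTRIBUTED PARAMETER SYSTEMS

Claude

*Autonomous unpublished manuscript*

The maximum principle of Yong and Zhang for semilinear evolution systems with impulse controls is false as printed. A corrected version is proved in any Banach space by a short separation argument. It assumes finite codimensionality with closures taken over bounded variations only, and a separable control set for the pointwise maximum. The conditions on the impulse times also require stability of the codimensionality assumption under time shifts, joint one-sided limits of the derivatives, and a matching condition for two-sided shifts. Examples show that none of these restrictions can be dropped.

## 1. Introduction

Impulse controls model actions that change the state of a system instantaneously and at a positive cost; see [3]. For semilinear evolution equations with endpoint constraints and no impulses, Li and Yong [11] obtained Pontryagin's principle under a finite codimensionality assumption; see [5, 9, 12] for related results. Yong and Zhang [14, Theorem 2.1] stated an extension to impulse controls, with conditions on both the sizes and the times of the impulses. Variations of impulse or switching times in other settings are treated in [4, 13]. The only argument for this extension known to us is the original one. It uses Ekeland's principle, approximate variational and adjoint systems, and a passage to weak\* limits.

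Our aim is a simpler proof. We cannot prove the printed statement, because it is false. Its conditions on the impulse times already fail for a linear transport equation whose variations fill the whole state space. We therefore prove a corrected statement, Theorem 2.1. Closures in the codimensionality assumption are restricted to bounded variations, and the pointwise maximum is asserted for separable control sets. The conditions on the times need additional stability, limit and matching assumptions. Remark 2.4 gives a counterexample for each of these five changes. Strict convexity of the dual space, assumed in [14], is not needed.

The proof rests on an alternative. If the cone of first order variations of the cost and the endpoint is not dense, the Hahn–Banach theorem gives a nonzero multiplier. If it is dense, finite codimensionality allows us to halve any small error by a correction of proportional size. Repeating the correction produces an admissible process of lower cost. The state need not be differentiable in the impulse times, so we keep these as parameters and determine them at the end by Brouwer's theorem.

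The ingredients are classical. The iteration is that of Lyusternik and Graves [6], and the closest general schemes we know are the Lagrange principles in [2] and [8, Section 8]. Halkin [7] used Brouwer's theorem in place of continuous differentiability. Working modulo a compact set is an idea found in [5]. Our spike variations are of the kind used in [10], and are patched together in the manner of [1]. Subtracting the impulses from the state is suggested in [14, Remark 2.3], and moving a control switch together with a jump is familiar from hybrid control. No result of these papers is used in the proof.

## 2. Control problem

Spaces are real, and a measurable function is an almost everywhere limit of simple functions. Put $Y=\mathbb R\times X$. We use the following part of the hypotheses of [14].

(H1) $X$ is a Banach space, $K\subset X$ is a closed convex cone, $\Omega\subset X\times X$ is closed and convex, $U$ is a metric space, and $T>0$.

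(H2) $A$ generates a $C_0$-semigroup $e^{At}$ on $X$.

(H3) The map $F=(f^0,f):[0,T]\times X\times U\to Y$ is continuously Fréchet differentiable in $x$, and $F_x$ is bounded. The maps $F$ and $F_xy$, for $y\in X$, are measurable in $t$ and continuous in $u$.

(H4) The map $\ell:[0,T]\times K\to\mathbb R$ is $C^1$, tends to infinity with $|\xi|$ uniformly in $t$, and satisfies
$$\inf\ell>0,\qquad \ell(t,\xi+\xi')<\ell(t,\xi)+\ell(t,\xi').\tag{2.1}$$

A control consists of a measurable $u:[0,T]\to U$ and finitely many impulses $\xi_j\in K$ at nondecreasing times $\tau_j\in[0,T]$. The state starting from $x(0^-)=x_0$ and the cost are
$$x(t)=e^{At}x_0+\int_0^te^{A(t-s)}f(s,x,u)\,ds+\sum_{\tau_j\le t}e^{A(t-\tau_j)}\xi_j,\tag{2.2}$$
$$J=\int_0^Tf^0(s,x,u)\,ds+\sum_j\ell(\tau_j,\xi_j).\tag{2.3}$$
We often omit the argument $s$ of states and controls. A process is *admissible* if $F(\cdot,x,u)$ is integrable and $(x_0,x(T))\in\Omega$.

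**Problem CI.** Minimise $J$ over the admissible processes.

Fix an optimal process, with state $\bar x$, control $\bar u$, impulses $(\bar\tau_j,\bar\xi_j)_{j=1}^m$ and cost $\bar J$. By (2.1), the times $\bar\tau_j$ are distinct. Define $G$ by
$$G(t,s)x=e^{A(t-s)}x+\int_s^te^{A(t-\sigma)}f_x(\sigma,\bar x,\bar u)G(\sigma,s)x\,d\sigma,\tag{2.4}$$
and let $H(t,x,u,\psi^0,\psi)=\psi^0f^0(t,x,u)+\langle\psi,f(t,x,u)\rangle$.

For $r\in\mathbb R^m$ with all $\bar\tau_j+r_j\in[0,T]$, let $S_n(r)$ be the closed convex hull of the vectors
$$\int_0^TG(T,s)[f(s,\bar x,u)-f(s,\bar x,\bar u)]\,ds+\sum_jG(T,\bar\tau_j+r_j)\xi_j-\big(x_1-G(T,0)x_0\big),\tag{2.5}$$
where $u$ is measurable, $\xi_j\in K$, $(x_0,x_1)\in\Omega$, and
$$\|F(\cdot,\bar x,u)\|_{L^1},\ |\xi_j|,\ |x_0|,\ |x_1|\le n.$$
With $r=0$ and no bound $n$, the vectors (2.5) form the set $S=\mathcal R+\sum_jG(T,\bar\tau_j)K-Q$ of [14]. A *finite codimensional ball* is a set
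$$D=a+\{x\in X_0:|x|\le\rho\},$$
where $a\in X$, $\rho>0$, and $X_0$ is a closed subspace of finite codimension in $X$.

Call the $j$th impulse *right regular* if $\bar\xi_j\in\mathcal D(A)$, $\bar\tau_j<T$, the limit $\bar u_j^+=\bar u(\bar\tau_j+0)$ exists, and
$$F_x(\bar\tau_j+0,x,\bar u_j^+)\bar\xi_j:=\lim_{s\downarrow\bar\tau_j,\ u\to\bar u_j^+}F_x(s,x,u)\bar\xi_j\tag{2.6}$$
exists for every $x$. *Left regularity* is defined symmetrically. In these cases put
$$\beta_j^\pm=\int_0^1F_x\big(\bar\tau_j\pm0,\bar x(\bar\tau_j)-\sigma\bar\xi_j,\bar u_j^\pm\big)\bar\xi_j\,d\sigma.\tag{2.7}$$

A *cone of shifts* is a product $I=I_1\times\dots\times I_m$, with each $I_j$ equal to $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$, subject to two requirements:

- The $j$th impulse is right regular if $1\in I_j$, and left regular if $-1\in I_j$.
- (Matching.) If $I_j=\mathbb R$, then either $\beta_j^+=\beta_j^-$, or for every $x$ the map $(t,u)\mapsto F(t,x,u)$ is continuous at each point of $\{\bar\tau_j\}\times U$.

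**Theorem 2.1.** (Maximum Principle) *Assume (H1)–(H4), and consider the optimal process fixed above.*

(i) *Suppose that $\bigcup_nS_n(0)$ contains a finite codimensional ball. Then there is a pair $(\psi^0,\psi(\cdot))\ne0$, with $\psi^0\le0$, which satisfies, in the weak\* sense,*
$$\psi(t)=e^{A^*(T-t)}\psi(T)+\int_t^Te^{A^*(s-t)}\big[f_x(s,\bar x,\bar u)^*\psi(s)+\psi^0f_x^0(s,\bar x,\bar u)\big]ds.\tag{2.8}$$
*For each $u\in U$,*
$$H(t,\bar x(t),u,\psi^0,\psi(t))\le H(t,\bar x(t),\bar u(t),\psi^0,\psi(t))\quad\text{for almost every }t,\tag{2.9}$$
*and the null set can be taken independent of $u$ if $U$ is separable. Moreover,*
$$\langle\psi(\bar\tau_j)+\psi^0\ell_\xi(\bar\tau_j,\bar\xi_j),\xi-\bar\xi_j\rangle\le0,\qquad\xi\in K,\ 1\le j\le m,\tag{2.10}$$
$$\langle\psi(0),x_0-\bar x(0^-)\rangle-\langle\psi(T),x_1-\bar x(T)\rangle\le0,\qquad(x_0,x_1)\in\Omega.\tag{2.11}$$

(ii) *Let $I$ be a cone of shifts. Suppose that, for some $n$ and some finite codimensional ball $D$,*
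$$\sup_{x\in D}\operatorname{dist}(x,S_n(r))\to0\qquad\text{as }r\to0\text{ in }I,\tag{2.12}$$
*the value $r=0$ being included. Then the pair in* (i) *can be chosen so that, whenever $\pm1\in I_j$,*
$$\begin{aligned}\pm\Big[&\int_0^1\big\langle H_x\big(\bar\tau_j\pm0,\bar x(\bar\tau_j)-\sigma\bar\xi_j,\bar u_j^\pm,\psi^0,\psi(\bar\tau_j)\big),\bar\xi_j\big\rangle\,d\sigma\\&+\langle\psi(\bar\tau_j),A\bar\xi_j\rangle-\psi^0\ell_\tau(\bar\tau_j,\bar\xi_j)\Big]\ge0.\end{aligned}\tag{2.13}$$

**Remark 2.2.** These conclusions correspond to (2.18)–(2.24) of [14]. Replacing $\xi$ by $\bar\xi_j+\xi$ in (2.10) gives [14, (2.21)]. The pairing with $\bar\xi_j$ in (2.13) is omitted in the printed statement but appears in [14, (3.76)].

Finite codimensionality is not defined in [14]. The usual definition [12, Definition 2.7] amounts to requiring a finite codimensional ball in $\overline{\operatorname{co}}\,S$, which Remark 2.4(b) shows to be too weak. Our assumption in (i) holds whenever $\operatorname{co}S$ contains such a ball. If $F(t,0,u)$ is bounded, it suffices that $\overline{\operatorname{co}}\,\mathcal R+\sum_jG(T,\bar\tau_j)K-Q$ contain one.

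By Baire's theorem, the assumption in (i) places a smaller ball in a single $S_n(0)$. Thus (i) is the case $I=\{0\}$ of (ii).

**Remark 2.3.** Condition (2.12) holds if the assumption in (i) can be met using $\xi_j=0$ for every $j$ with $I_j\ne\{0\}$, since (2.5) is then independent of $r$. This covers $\dim X<\infty$, and the case where $\mathcal R-Q$ alone supplies the ball.

It also follows from the assumption in (i) if each $j$ with $I_j\neq\{0\}$ satisfies one of the following conditions.

- $G(T,\cdot)$ is norm continuous at $\bar\tau_j$. By (3.1) below, this holds if $A$ is bounded, or if $\bar\tau_j<T$ and $e^{At}$ is norm continuous for $t>0$.
- $e^{Ah}K\subset K$ for $h\in I_j$, where $A$ must generate a group if negative $h$ occur. Here one replaces $\xi_j$ by $e^{Ar_j}\xi_j$, since (3.1) gives $\|G(T,\bar\tau_j+h)e^{Ah}-G(T,\bar\tau_j)\|=O(|h|)$.

**Remark 2.4.** Each example below satisfies the hypotheses of [14, Theorem 2.1], with the usual definition of finite codimensionality, and violates its conclusion. We take $T=2$ and write $\varphi(\xi)=(1+|\xi|^2)^{1/2}$, which is strictly subadditive. Unless stated otherwise, $A=0$, $f=0$, $f^0=0$, and $U$ is a point. The cone $K$ is always a subspace, so (2.10) coincides with [14, (2.21)].

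(a) *Condition (2.12) cannot be dropped.* Let $X=L^2(\mathbb R)$, $e^{At}x=x(\cdot-t)$, $K=L^2(0,1)$, and $\bar\xi(y)=\chi_{(0,1)}(y)\sin\pi y\in\mathcal D(A)$. For $\kappa=\pm1$, take
$$\Omega=\{0\}\times e^A(\bar\xi+K^\perp),\qquad\ell(t,\xi)=4+\kappa(t-1)+\varphi(\xi).$$
A single impulse $(\tau,\xi)$ is admissible exactly when $e^{A(1-\tau)}\xi=\bar\xi$ on $(0,1)$. Comparing supports gives $\tau=1$ and $\xi=\bar\xi$. This costs less than $6$, while two or more impulses cost at least $8$. Hence it is optimal, and $S=X$.

Condition (2.11) gives $\psi(1)\in K$, and then (2.10) gives $\psi(1)=-\psi^0\bar\xi/\varphi(\bar\xi)$. Nontriviality forces $\psi^0<0$. Since $\langle\bar\xi,A\bar\xi\rangle=0$, the bracket in (2.13) equals $-\psi^0\kappa$. So either inequality in (2.13) can be made to fail.

This locates a gap in [14]. Inequality (3.50) there is used uniformly over bounded impulses, although $G(T,\cdot)$ is only strongly continuous.

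(b) *Unrestricted closures cannot be allowed.* Let $X=\ell^2\times\ell^2$, $E=\operatorname{diag}(1/k)$, and $a=(1/k)_{k\ge1}\notin\operatorname{ran}E$. Take
$$K=\{(h,Eh):h\in\ell^2\},\qquad\Omega=\{0\}\times(\ell^2\times\{Ea\}),\qquad\ell(t,(h,Eh))=\varphi(h).$$
Admissible impulses sum to $(a,Ea)$, so this single impulse is optimal. The set $S=\ell^2\times\operatorname{ran}E$ is dense. Conditions (2.8) and (2.11) give $\psi\equiv(0,q)$, and (2.10) gives $Eq=-\psi^0a/\varphi(a)$. Hence $\psi^0=0$ and $q=0$.

(c) *Matching cannot be dropped.* Let $X=\mathbb R^2$, $K=\mathbb R\times\{0\}$, $\Omega=\{((0,0),(1,1))\}$, and
$$f=(0,x^1),\qquad f^0=x^1\operatorname{sgn}(t-1),\qquad\ell=3+\varphi(\xi).$$
Each impulse contributes at least $3+\varphi(\xi)-|\xi|>3$ to $J$. The only admissible single impulse is $(1,0)$ at time $1$. It costs $4+\sqrt2<6$ and is therefore optimal. The two inequalities (2.13) read $-\psi^0\le\psi_2\le\psi^0$, so $\psi^0=\psi_2=0$. Then (2.8) and (2.10) give $\psi_1=0$.

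(d) *The limit (2.6) cannot be taken in time alone, as it is in* [14, (2.1)]. Let $X=K=\mathbb R$, $U=[-1,1]$, $\Omega=\{(0,1)\}$, and
$$f^0=-x\,\frac{2(t-1)u}{(t-1)^2+u^2},\qquad\ell=3-t+3\varphi(\xi),$$
with $0/0=0$. Each impulse contributes at least $1+3\varphi(\xi)-2|\xi|\ge1+\sqrt5$. An admissible process with one impulse costs at least $1+3\sqrt2$, with equality for $\bar\tau=1$ and $\bar u(t)=t-1$. This process is optimal, since $1+3\sqrt2<2+2\sqrt5$. The limits of $f_x^0$ as $t\to1$ with $u$ fixed are zero. So (2.13) with the plus sign gives $\psi^0=0$, and (2.8) and (2.10) give $\psi=0$.

(e) *Separability cannot be dropped if (2.9) is to have a common null set.* Let $X=\mathbb R$, $K=\{0\}$, $\ell=1$ and $\Omega=\{0\}\times\mathbb R$. Give $U=[0,2]$ the discrete metric, and let $f^0=-\chi_{\{u=t\}}$. Measurable controls are essentially countably valued, so every process without impulses is optimal. Here $\psi=0$ and $\psi^0<0$. Thus $\max_uH=-\psi^0>0$, whereas $H=0$ almost everywhere along the process.

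## 3. Proof of the maximum principle

By Remark 2.2, it suffices to prove (ii). Throughout, $r\in I$ is small, $|r|=\max_j|r_j|$, and $C$ denotes a constant. We identify $X$ with $\{0\}\times X\subset Y$, and put $e_0=(1,0)$ and $B(s)=F_x(s,\bar x,\bar u)$.

Successive approximation gives a bounded, strongly continuous family of operators $\Gamma(t)$ on $Y$ with
$$\Gamma(t)e_0=e_0,\qquad\Gamma(t)x=e^{A(T-t)}x+\int_t^T\Gamma(s)B(s)e^{A(s-t)}x\,ds\quad(x\in X).\tag{3.1}$$
Suppose that $g=(g^0,g^1)\in L^1(0,T;Y)$ and
$$y(t)=\sum_{t_j\le t}e^{A(t-t_j)}\eta_j+\int_0^te^{A(t-s)}g^1(s)\,ds.$$
Applying (3.1) to $\Gamma(t_j)\eta_j$ and $\Gamma(s)g^1(s)$ and using Fubini's theorem, we get
$$\Big(\int_0^Tg^0\,ds,\ y(T)\Big)=\sum_j\Gamma(t_j)\eta_j+\int_0^T\Gamma(s)[g(s)-B(s)y(s)]\,ds.\tag{3.2}$$
In particular, taking $g=By$ shows that the $X$-component of $\Gamma(t)x$ is $G(T,t)x$.

Write $\bar x_j^+=\bar x(\bar\tau_j)$ and $\bar x_j^-=\bar x_j^+-\bar\xi_j$. Let $\Delta_j$ be the interval between $\bar\tau_j$ and $\bar\tau_j+r_j$, closed on the left and open on the right. We define a control $u^r$, equal to $\bar u$ outside these intervals, and vectors $\beta_j$ for $I_j\ne\{0\}$.

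- If $I_j=\mathbb R$ and $\beta_j^+\ne\beta_j^-$, call $j$ a *switch*. On $\Delta_j$, put $u^r=\bar u_j^-$ if $r_j>0$ and $u^r=\bar u_j^+$ if $r_j<0$. Set $\beta_j=F(\bar\tau_j,\bar x_j^+,\bar u_j^+)-F(\bar\tau_j,\bar x_j^-,\bar u_j^-)$.
- Otherwise put $u^r=\bar u$ on $\Delta_j$, and $\beta_j=\beta_j^\pm$ for $\pm1\in I_j$.

Let $b_j=\ell_\tau(\bar\tau_j,\bar\xi_j)e_0-\Gamma(\bar\tau_j)(A\bar\xi_j+\beta_j)$, with $b_j=0$ if $I_j=\{0\}$.

Let $W$ consist of the pairs $w=(u,z)$ such that $u$ is measurable, $F(\cdot,\bar x,u)$ is integrable, and
$$z=(x_0,x_1,\xi_1,\dots,\xi_m,c,\theta)\in\Omega\times K^m\times[0,\infty)\times I.$$
Identify controls that agree almost everywhere, use the sum norm for $z$, and put
$$d(w,w')=\int_0^T\big(\chi_{\{u\ne u'\}}+|F(s,\bar x,u)-F(s,\bar x,u')|\big)\,ds+|z-z'|.$$
This metric is complete. Indeed, controls with summable successive distances are eventually constant at almost every $s$, and converge to their pointwise limit by Fatou's lemma. Set
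$$w^r=\big(u^r,\bar x(0^-),\bar x(T),\bar\xi_1,\dots,\bar\xi_m,0,0\big),\qquad\bar w=w^0.$$
The map $r\mapsto w^r$ is continuous, because near a switch the integrand in $d(w^r,w^{r'})$ is bounded.

Let $x_{w,r}$ and $J(w,r)$ be given by (2.2) and (2.3) with $\tau_j=\bar\tau_j+r_j$, and write $x^r=x_{w^r,r}$. Since $F$ is uniformly Lipschitz in $x$, these states exist and are uniformly bounded for $w$ in a bounded set. On such a set, Gronwall's inequality gives
$$\|x_{w',r}-x_{w,r}\|_\infty\le C\,d(w,w').\tag{3.3}$$
The impulse sum in (2.2) depends continuously on $r$ in $L^1(0,T;X)$. By Gronwall's inequality again, so does $x_{w,r}$. Hence the following two maps into $Y$ are continuous in $(w,r)$:
$$\Phi(w,r)=\big(J(w,r)-\bar J+c,\ x_{w,r}(T)-x_1\big)+\sum_j(\theta_j-r_j)b_j,$$
$$\begin{aligned}L(w,r)={}&\int_0^T\Gamma(s)[F(s,x^r,u)-F(s,x^r,\bar u)]\,ds+\Gamma(0)(x_0-\bar x(0^-))-(x_1-\bar x(T))\\&+ce_0+\sum_j\Big[\Gamma(\bar\tau_j+r_j)(\xi_j-\bar\xi_j)+\langle\ell_\xi(\bar\tau_j,\bar\xi_j),\xi_j-\bar\xi_j\rangle e_0+\theta_jb_j\Big].\end{aligned}$$
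Note that $|L(w,r)|\le C\,d(w,\bar w)$. The variable $\theta$ is a linear substitute for the time shift $r$, and at the end we shall arrange that $\theta=r$.

The first lemma says that $b_j$ is the first order effect of moving the $j$th impulse.

**Lemma 3.1.** *$\Phi(w^r,r)=o(|r|)$ as $r\to0$.*

**Proof.** Let $\zeta=-(\operatorname{sgn}r_j)\bar\xi_j$ on each $\Delta_j$, and $\zeta=0$ elsewhere. Put
$$y=x^r-\bar x-\zeta,\qquad g=A\zeta+F(s,x^r,u^r)-F(s,\bar x,\bar u).$$
For $\xi\in\mathcal D(A)$ we have $e^{A(t-\tau)}\xi=\xi+\int_\tau^te^{A(t-s)}A\xi\,ds$. Therefore $y(t)=\int_0^te^{A(t-s)}g^1(s)\,ds$.

Outside the intervals $\Delta_j$ we have $|g|\le C|y|$. On $\Delta_j$, the pair $(\bar x,\bar x+\zeta)$ tends uniformly to $(\bar x_j^+,\bar x_j^-)$ if $r_j>0$, and to $(\bar x_j^-,\bar x_j^+)$ if $r_j<0$. Using (2.6) and (2.7), or the continuity of $F$ at a switch, we obtain
$$g=-(\operatorname{sgn}r_j)(A\bar\xi_j+\beta_j)+o(1)+O(|y|)$$
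uniformly in the interior of $\Delta_j$. Gronwall's inequality now gives $\|y\|_\infty=O(|r|)$.

Apply (3.2), noting that $\zeta(T)=0$. Each $\Delta_j$ contributes $-r_j\Gamma(\bar\tau_j)(A\bar\xi_j+\beta_j)+o(|r|)$. Elsewhere,
$$g-By=F(s,\bar x+y,\bar u)-F(s,\bar x,\bar u)-By,$$
which contributes $o(|r|)$ by dominated convergence. Adding the change in the impulse costs gives
$$\big(J(w^r,r)-\bar J,\ x^r(T)-\bar x(T)\big)=\sum_jr_jb_j+o(|r|).\qquad\square$$

Next, $L$ approximates $\Phi$ when the times are held fixed.

**Lemma 3.2.** *As $w,w'\to\bar w$ and $r\to0$,*
$$\Phi(w',r)-\Phi(w,r)=L(w',r)-L(w,r)+o(d(w,w')).\tag{3.4}$$

**Proof.** Write $x=x_{w,r}$ and $x'=x_{w',r}$, and apply (3.2) to $x'-x$. The error in (3.4) consists of the Taylor remainders of $\ell$, which are $o(|z-z'|)$, and of $\int_0^T\Gamma(s)(R_1+R_2)\,ds$, where
$$\begin{aligned}R_1&=F(s,x',u')-F(s,x,u')-B(s)(x'-x),\\R_2&=[F(s,x,u')-F(s,x^r,u')]-[F(s,x,u)-F(s,x^r,u)].\end{aligned}$$
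The term $R_2$ vanishes where $u=u'$. Hence (3.3) gives $\|R_2\|_{L^1}\le C\,d(w,w^r)\,d(w,w')$.

By (3.3), $R_1/d(w,w')$ is bounded. Any sequence $(w,w',r)\to(\bar w,\bar w,0)$ has a subsequence along which, for almost every $s$, we have $x(s),x'(s)\to\bar x(s)$ and eventually $u'(s)=\bar u(s)$. At such $s$, continuity of $F_x(s,\cdot,\bar u(s))$ gives $R_1/d(w,w')\to0$. Dominated convergence completes the proof. $\square$

Let $V_n(r)$ be the set of finite sums $\sum_i\mu_iL(w_i,r)$ with $\mu_i\ge0$, $\sum_i\mu_i\le n$ and $d(w_i,\bar w)\le n$. The following lemma is the only place where finite codimensionality is used.

**Lemma 3.3.** *Suppose that the convex cone $\bigcup_nV_n(0)$ is dense in $Y$. Then there is an integer $n\ge1$ such that, for all small $r$,*
$$\operatorname{dist}(y,V_n(r))<\tfrac14\qquad\text{whenever }|y|\le1.\tag{3.5}$$

**Proof.** Consider $w$ with $c=0$ and $\theta=0$. Since $x^r\to\bar x$ in $L^1$, the $X$-component of $L(w,r)$ is the vector (2.5), plus a fixed vector, plus an error that tends to zero with $r$ uniformly in $w$. The real component is bounded when $w$ is bounded. Let $a$ be the centre of $D$. By (2.12), there are an integer $k$ and a fixed segment $\Sigma\subset Y$ such that $D-a$ lies within $o(1)$ of $V_k(r)+\Sigma$.

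The subspace $X_0$ has a finite dimensional complement in $Y$. So the unit ball of $Y$ is contained in the sum of a multiple of $D-a$ and a compact set. After enlarging $k$, the unit ball therefore lies within $o(1)$ of $V_k(r)+\Pi$, for a fixed compact set $\Pi$.

By density, $\Pi$ lies within $1/8$ of a finite subset of some $V_l(0)$. By continuity of $L$, it lies within $1/8+o(1)$ of $V_l(r)$. Since $V_k(r)+V_l(r)\subset V_{k+l}(r)$, we may take $n=k+l$. $\square$

The last lemma realises convex combinations by ordinary controls, continuously in $r$. When $w$ depends on $r$, we abbreviate $L(w(r),r)$ to $L(w)$, and likewise for $\Phi$.

**Lemma 3.4.** *Let $P$ be a compact set of small shifts, let $w:P\to W$ be continuous, and let $w_1,\dots,w_k\in W$. Let $\lambda_i:P\to[0,1]$ be continuous with $\sum_i\lambda_i\le1$. For every $\varepsilon>0$ there is a continuous $w':P\to W$ such that, on $P$,*
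$$d(w',w)\le\sum_i\lambda_i\,d(w_i,w)+\varepsilon,\qquad\Big|L(w')-L(w)-\sum_i\lambda_i[L(w_i)-L(w)]\Big|\le\varepsilon.$$

**Proof.** Write $w=(u,z)$ and $w_i=(u_i,z_i)$. Divide $[0,T]$ into $N$ equal intervals. In each, starting from its left end, mark off consecutive pieces of relative lengths $\lambda_1(r),\dots,\lambda_k(r)$. Let $E_i(r)$ be the union of the $i$th pieces. Define
$$u'=u_i\ \text{ on }E_i(r),\qquad u'=u\ \text{ elsewhere},\qquad z'=z+\sum_i\lambda_i(z_i-z).$$
Then $w'=(u',z')$ belongs to $W$. It is continuous in $r$, by absolute continuity of the integral.

The linear maps $h\mapsto\int_{E_i(r)}h-\lambda_i(r)\int_0^Th$ on $L^1$ have norm at most $1$. On each step function they are $O(1/N)$, uniformly in $r$. Hence they tend to zero as $N\to\infty$, uniformly in $r$ and on compact subsets of $L^1$.

Apply this to $\Gamma(s)[F(s,x^r,u_i)-F(s,x^r,u)]$ and to the integrand of $d(w_i,w)$. Both depend continuously on $r\in P$ in $L^1$, so both range over compact sets. Since $L$ is affine in $z$, the two estimates hold for large $N$. $\square$

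**Completion of the proof of Theorem 2.1.** We first show that $\bigcup_nV_n(0)$ is not dense. Suppose that it is. Take $n$ from Lemma 3.3 and put $M=n(n+2)$. Choose $\gamma\in(0,1]$ so that, whenever $|r|$, $d(w,\bar w)$ and $d(w',\bar w)$ are at most $\gamma$, (3.5) holds and
$$|L(w,r)|\le\frac1{12n},\qquad|\Phi(w',r)-\Phi(w,r)-L(w',r)+L(w,r)|\le\frac{d(w,w')}{12M}.\tag{3.6}$$
For $0<\delta\le\gamma$, let $P=\{r\in I:|r|\le\delta\}$. Call a pair $(w,\alpha)$ *good* if $w:P\to W$ is continuous, $\alpha>0$, and on $P$
$$|\Phi(w)+\delta^2e_0|\le\alpha,\qquad d(w,\bar w)+2M\alpha\le\gamma.$$
We claim that every good pair $(w,\alpha)$ yields a good pair $(w',\alpha/2)$ with $d(w',w)\le M\alpha$.

Put $q=-(\Phi(w)+\delta^2e_0)/\alpha$. At each point of $P$, (3.5) gives a finite sum that approximates $q$ with error less than $1/4$. By continuity, the same coefficients and the same $w_i$ work nearby. A finite partition of unity therefore gives points $w_i$ with $d(w_i,\bar w)\le n$, and continuous functions $\mu_i\ge0$, such that on $P$
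$$\sum_i\mu_i\le n,\qquad\Big|q-\sum_i\mu_iL(w_i)\Big|<\tfrac14.$$
Since $n\alpha\le1$, Lemma 3.4 applies with $\lambda_i=\alpha\mu_i$ and $\varepsilon=\alpha/12$. It gives
$$d(w',w)\le n(n+1)\alpha+\alpha/12\le M\alpha,$$
and hence $d(w',\bar w)+M\alpha\le\gamma$. By (3.6) and Lemma 3.4, consecutive terms in the list
$$\Phi(w')-\Phi(w),\qquad L(w')-L(w),\qquad\sum_i\lambda_i[L(w_i)-L(w)],\qquad\sum_i\lambda_iL(w_i)$$
differ by at most $\alpha/12$. The last term is within $\alpha/4$ of $\alpha q$. Thus $|\Phi(w')+\delta^2e_0|\le\alpha/2$, which proves the claim.

Start from $w(r)=w^r$ and $\alpha=\delta^2+\max_P|\Phi(w^r,r)|$. By Lemma 3.1, $\alpha=o(\delta)$. So for small $\delta$ this pair is good and $2M\alpha\le\delta$. Iterating the claim gives a uniformly Cauchy sequence, whose limit $w^*:P\to W$ is continuous and satisfies
$$\Phi(w^*(r),r)=-\delta^2e_0,\qquad d(w^*(r),w^r)\le2M\alpha\le\delta.$$
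The $\theta$-component of $w^*$ thus maps the compact convex set $P\subset\mathbb R^m$ continuously into itself. By Brouwer's theorem, $\theta(r)=r$ for some $r$. At this point the definition of $\Phi$ gives $x(T)=x_1$ and $J=\bar J-c-\delta^2<\bar J$. The process is admissible, which contradicts optimality.

The cone is therefore not dense. By the Hahn–Banach theorem, there is a nonzero $p\in Y^*$ with
$$\langle p,L(w,0)\rangle\le0\qquad\text{for all }w\in W.\tag{3.7}$$
Define $(\psi^0,\psi(t))=\Gamma(t)^*p$. This pair equals $p\ne0$ at $t=T$, and (3.1) gives (2.8).

Now vary the components of $\bar w$ in (3.7) separately. Varying $c$, $\xi_j$ and $(x_0,x_1)$ gives $\psi^0\le0$, (2.10) and (2.11), respectively. For $u\in U$, replace $\bar u$ by $u$ on any measurable set on which $F(\cdot,\bar x,u)$ is bounded. This gives (2.9). If $U$ is separable, a countable dense subset and continuity in $u$ give a common null set.

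Finally, varying $\theta_j$ gives
$$\theta_j\big[\langle\Gamma(\bar\tau_j)^*p,\beta_j\rangle+\langle\psi(\bar\tau_j),A\bar\xi_j\rangle-\psi^0\ell_\tau(\bar\tau_j,\bar\xi_j)\big]\ge0,\qquad\theta_j\in I_j\ne\{0\}.\tag{3.8}$$
This is (2.13) unless $j$ is a switch. At a switch, the bracket in (3.8) vanishes. Write $H_j(x,u)=H(\bar\tau_j,x,u,\psi^0,\psi(\bar\tau_j))$. Letting $t\to\bar\tau_j\pm0$ in (2.9) gives $H_j(\bar x_j^\pm,\bar u_j^\mp)\le H_j(\bar x_j^\pm,\bar u_j^\pm)$. Consequently,
$$H_j(\bar x_j^+,\bar u_j^-)-H_j(\bar x_j^-,\bar u_j^-)\le H_j(\bar x_j^+,\bar u_j^+)-H_j(\bar x_j^-,\bar u_j^-)\le H_j(\bar x_j^+,\bar u_j^+)-H_j(\bar x_j^-,\bar u_j^+).$$
The middle term is $\langle\Gamma(\bar\tau_j)^*p,\beta_j\rangle$. The outer terms are the integrals in (2.13) for the minus and plus signs, respectively. Both inequalities follow. $\square$
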